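# A simple parallel algorithm for the minimum range cut problems using rooted spanning forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a connected undirected multigraph with $n$ vertices, $m=O(n^2)$ edges and real edge weights. Dai, Imai, Iwano, Katoh, Ohtsuka and Yoshimura showed that a minimum range cut and a minimum range $s$–$t$ cut can be found in $O(\log^2 n)$ time with $O(n^2)$ processors on an arbitrary CRCW PRAM. We give a short, self-contained proof of this theorem. The algorithm has a single subroutine, Borůvka's merging procedure, which is run with different orders on the edges. It needs no sorting, binary search or separate connectivity test. It treats both problems alike, allows equal weights, and runs on the weaker CREW PRAM.

## 1. Introduction

This paper gives a simpler proof of the parallel bound of Dai et al. [6, Theorem 3] for the minimum range cut problems.

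Let $G=(V,E)$ be a connected undirected multigraph with $n\geqslant 2$ vertices, $m$ edges and real weights $w(e)$. For $X\subseteq V$, write $\delta(X)$ for the set of edges with exactly one end in $X$. This set is a *cut* if $X\neq\emptyset,V$, and an *$s$–$t$ cut* if $X$ contains exactly one of $s$ and $t$. The *range* of a cut $C$ is
$$range(C)=\max_{e\in C}w(e)-\min_{e\in C}w(e).$$
The two problems ask for a cut, and for an $s$–$t$ cut, of least range.

The processor bound $O(n^2)$ refers to inputs with $m=O(n^2)$. This is implicit in [6], where the first step is charged $O(n^2)$ work, and some such convention is needed for the input to be read. Among parallel edges only a lightest and a heaviest affect any range, so every multigraph can be described in this size. We also give bounds for unrestricted $m$.

Katoh and Iwano [10] solved both problems sequentially in $O(m+n\log n)$ time. The only parallel proof we know is that of [6]. It reduces the graph to a minimum and a maximum spanning tree and sorts the edges of the latter. For each edge of the former, it then finds an "upper-critical" cut by a binary search over connectivity tests. It relies on three cited parallel algorithms (spanning trees, sorting and connectivity) and two structural facts quoted from [10].

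Our proof replaces all of these by one procedure. The idea is to rotate the order of the edges so that a given edge $e$ comes first. In the rotated order, the edges that are too light and those that are too heavy for a cut starting at $e$ lie together at the top. Two trees grown greedily from $s$ and $t$ then keep all such edges out of the cut between them. The same procedure, run with one root, performs the reduction to $O(n)$ edges. Taking the ends of $e$ as roots handles the problem without terminals.

The ingredients have a long history. The procedure is Borůvka's [2], its implementation by pointer jumping follows Hirschberg, Chandra and Sarwate [8], and Lemma 1 is the classical cut property. The reduction to two trees is from [10]. Fixing the lightest edge and minimizing the heaviest is a standard device in balanced optimization [7, 11], and cyclic shifts of the weights are mentioned in [6, Section 5]. The link between maximum spanning trees and bottleneck problems appears in Hu [9], and cuts defined by rooted spanning forests are familiar in image segmentation [1, 5]. Our contribution is to combine these ideas so that one subroutine and two short lemmas give the whole theorem. No result from these works is assumed in its proof.

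Section 2 describes the procedure and proves the two lemmas. Section 3 derives the parallel algorithm, and Section 4 closes with some remarks.

## 2. Rooted forests and cuts of small range

Let $\prec$ be a total order on $E$, and let $R\subseteq V$ be a nonempty set of *roots*. The procedure in Fig. 1 maintains a partition of $V$ into *blocks*. A block is *free* if it contains no root. Since $G$ is connected, $\delta(X)\ne\emptyset$ for every free block $X$.

**Procedure** *Grow-Forest*$(G,\prec,R)$

```
(1)    Make each vertex a block; F := ∅.
(2)    repeat ⌈log₂ n⌉ times
(2.1)     Every free block X picks the ≺-largest edge of δ(X).
(2.2)     Add the picked edges to F, and merge the blocks that they join.
(3)    return F and the blocks.
```

Fig. 1. Algorithm Grow-Forest.

We say that a free block *points to* the block at the other end of its pick.

**Lemma 1.** *When Grow-Forest ends,*

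(a) *every block contains exactly one root;*

(b) *for every nonempty $X\subseteq V-R$, the $\prec$-largest edge of $\delta(X)$ belongs to $F$.*

**Proof.** (a) To merge $k$ blocks into one takes at least $k-1$ pointers, so at most one of the $k$ blocks is not free. Hence two roots never share a block. Each new free block is a union of at least two old free blocks. The number of free blocks, initially less than $n$, is therefore at least halved in every round, and ends at zero.

(b) Call an edge *leading* if it is the largest edge of $\delta(X)$ for some nonempty $X\subseteq V-R$. Every edge of $F$ is leading. Identify the roots into a single vertex, which changes none of these cuts. By (a), $F$ is now connected and spanning. The leading edges contain no cycle, because a cut through the smallest edge of a cycle also contains another, larger edge of that cycle. So they form a forest containing the connected spanning subgraph $F$, and this forest must equal $F$. $\square$

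Number the edges, and let $<$ order them by weight, with ties broken by number. For an edge $e$, let $<_e$ be the rotation of $<$ that starts at $e$. It lists the edges $g\geqslant e$ in increasing order, followed by the edges $g<e$ in increasing order. Two edges can be compared under $<$ or $<_e$ in constant time, without sorting.

**Lemma 2.** *Let $D$ be an $s$–$t$ cut and let $e$ be its $<$-smallest edge. Let $S$ be the block of $s$ returned by Grow-Forest$(G,<_e,\{s,t\})$. Then $range(\delta(S))\leqslant range(D)$.*

**Proof.** Let $f$ be the $<$-largest edge of $D$, and put $I=\{g\in E\mid e\leqslant g\leqslant f\}$. Then $D\subseteq I$, and $I$ is an initial segment of $<_e$. It suffices to show that $\delta(S)\subseteq I$.

Write $D=\delta(Y)$ with $s\in Y$, and let $X$ be the symmetric difference $S\,\triangle\,Y$. Then $X$ contains neither root, and
$$\delta(X)=\delta(S)\,\triangle\,D .$$
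Suppose that $\delta(S)$ has an edge outside $I$. This edge lies in $\delta(X)$, so the $<_e$-largest edge $g$ of $\delta(X)$ is also outside $I$. Thus $g\notin D$, and hence $g\in\delta(S)$. But $g\in F$ by Lemma 1(b), and no edge of $F$ joins two different blocks. $\square$

## 3. Parallel algorithm

The algorithm for both problems is shown in Fig. 2. In Step (1), $r$ is any vertex and $>$ is the reverse of $<$. An edge returned by both calls may be kept twice. The orders in Step (2) refer to the edges of $H$, numbered afresh.

**Procedure** *Minimum-Range-Cut*

```
(1)    Run Grow-Forest(G, <, {r}) and Grow-Forest(G, >, {r}).
       Let H be the multigraph on V formed by the two returned edge sets.
(2)    for each edge e of H, in parallel do
(2.1)     R_e := {s, t} for the s–t problem, and the two ends of e otherwise.
(2.2)     Run Grow-Forest(H, <_e, R_e); let S_e be either of its two blocks.
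(3)    Choose e so that the cut of H defined by S_e has the least range.
(4)    return the cut of G defined by S_e.
```

Fig. 2. Algorithm Minimum-Range-Cut.

We first check correctness. Every cut of $G$ is $\delta(X)$ for a set $X$ that avoids $r$. By Lemma 1(b), $H$ contains a heaviest and a lightest edge of this cut. Hence $H$ is connected, and each bipartition of $V$ has the same range in $H$ as in $G$.

By Lemma 1(a), every $S_e$ defines a feasible cut. Let $D$ be an optimal cut of $H$ for the problem at hand, and let $e$ be its smallest edge. In either problem, $D$ separates the two vertices of $R_e$. Lemma 2, applied to $H$, shows that $S_e$ is optimal.

We next implement Grow-Forest on a CREW PRAM, with one processor for each vertex and for each end of an edge. A block is named by one of its vertices, namely its root if it has one. Each vertex stores the name of its block.

For Step (2.1) of Fig. 1, every free block $X$ holds a knockout tournament among the edges of $\delta(X)$. It uses its own complete binary tree of memory cells, with one leaf for each edge number. The edges climb in lockstep. An edge that has reached a node erases the sibling node, then writes itself at its own node, and then reads the sibling. It moves to the parent unless it has read a larger edge. No cell needs initializing, and empty nodes need no processor. An edge enters at most two tournaments, one for each end, so all picks are found in $O(\log(m+n))$ time.

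For Step (2.2) of Fig. 1, let $p(X)$ be the block to which $X$ points, with $p(X)=X$ if $X$ has a root. If $X$ and $p(X)$ are both free, the pick of $X$ lies in $\delta(p(X))$, so the pick of $p(X)$ is at least as large. Thus all blocks on a cycle of free blocks pick the same edge, and the cycle has length two. In each such cycle, reset $p(X):=X$ for the block with the smaller name.

Every group to be merged is now a tree directed towards a fixed point of $p$. Each block with $p(X)\ne X$ stores its pick in an array under its own name, which is about to disappear. Then $\lceil\log_2 n\rceil$ repetitions of $p:=p\circ p$ give every block the name of its fixed point, and the vertices copy their new names. At the end of the procedure the array holds $F$, with one edge for each vertex of $V-R$.

No two processors ever write to the same cell at the same time. One call of Grow-Forest therefore takes $O(\log n\log(m+n))$ time with $O(m+n)$ processors on a CREW PRAM.

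In Fig. 2, Step (1) makes two such calls and leaves the $2n-2$ edges of $H$ in an array. Step (2) makes $2n-2$ simultaneous calls, each taking $O(\log^2 n)$ time with $O(n)$ processors. Step (3) computes the ranges, and then their minimum, by ordinary tournaments in $O(\log n)$ time with $O(n^2)$ processors. In Step (4), each edge of $G$ inspects its two ends. We have proved the following.

**Theorem 3.** *Let $G$ be a connected multigraph with $n\geqslant2$ vertices, $m=O(n^2)$ edges and arbitrary real weights. A minimum range cut, and a minimum range $s$–$t$ cut for given $s\neq t$, can be found deterministically in $O(\log^2 n)$ time with $O(n^2)$ processors on a CREW PRAM, and hence on an arbitrary CRCW PRAM. For unrestricted $m$, the bounds are $O(\log n\log(m+n))$ time and $O(m+n^2)$ processors.*

## 4. Conclusion

Both minimum range cut problems are solved by $2n$ calls of Borůvka's procedure, made in two parallel stages. Some subroutine of this kind is unavoidable, since the problem contains graph connectivity. Indeed, give the edges of any graph weight 1 and add an edge of weight 0 between every two vertices. The minimum range is then 0 exactly when the original graph is disconnected.

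We chose the implementation for its simplicity. For $m=O(n^2)$, its tournaments address $O(n^3)$ uninitialized cells; neither Theorem 3 nor its counterpart in [6] bounds memory. The picks can instead be found by sorting the pairs (block, edge). Cole's algorithm [4] sorts $k$ items in $O(\log k)$ time with $O(k)$ processors and space, which reduces the memory to $O(n^2)$.

Removing the binary search also allows a faster subroutine to be used. By the proof of Lemma 1, $F$ is the maximum spanning tree, under $\prec$, of the graph with its roots identified. The blocks are the components of $(V,F)$. Chong, Han and Lam [3] compute minimum spanning trees and connected components in $O(\log n)$ time with a linear number of EREW processors. For $m=O(n^2)$, ranking the edges by [4] and using their algorithm for each call lowers the time in Theorem 3 to $O(\log n)$, still with $O(n^2)$ CREW processors.

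Finally, our proof avoids a step of [6] that needs a small correction. Section 4 of that paper selects the best $s$–$t$ cut among the upper-critical cuts, which are found by testing whether deleting an interval of weights disconnects the graph. None of these cuts need separate $s$ from $t$. For example, join $s$ and $t$ by two edges of weights 1 and 3, and attach a third vertex to $t$ by an edge of weight 2. The upper-critical intervals are $[1,2]$ and $[2,2]$, and deleting either leaves $s$ and $t$ adjacent. The argument of [6] is repaired by testing $s$–$t$ connectivity inside the binary search. In Fig. 2 the issue does not arise, because every candidate separates its two roots.
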